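\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\def\1{{\bf 1}}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\Qb{{\bf Q}}
\def\RR{{\mathbb R}}
\def\GG{{\mathbb G}}
\def\VV{{\mathbb V}}
\def\dd{{\rm d}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\osc{\mathop{\rm osc}\nolimits}
\def\ft{{\lfloor t\rfloor}}

\begin{document}

\title{{\bf On Joint Estimation of the Threshold and the Delay in Threshold Autoregressive Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider threshold autoregressions with unknown threshold, delay and coefficients, in continuous time and in discrete time with roots close to one. From a continuous record of length $T$ the delay is estimated at the rate $T^2$, which is optimal. The joint limit likelihood ratio of the threshold and the delay is driven by the stochastic heat equation and contains no unknown parameter. We obtain the limit laws and the convergence of moments of the maximum likelihood and Bayesian estimators, and show that the latter are efficient. For $n$ observations of a series whose roots are at a distance of order $\Delta$ from one, the integer delay can be recovered exactly if and only if $n^2\Delta^3\to\infty$. At the critical order, and in continuous time, an unknown delay strictly increases the minimax risk for the threshold.
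\end{abstract}

\section{Introduction}

In the threshold autoregressive (TAR) model of Tong \cite{To90}, the regime is selected by comparing a past value of the series with a fixed level. The switching rule therefore has two parameters, the threshold and the delay. Both must be estimated in applications, but the distribution theory has been developed for the threshold only.

Chan \cite{Ch93} found the compound Poisson limit for the least squares estimator of the threshold, and Hansen \cite{Han00} found the Brownian limit for small jumps. Chan and Kutoyants \cite{CK} brought the method of Ibragimov and Khasminskii \cite{IH81} to this problem and described the Bayesian estimator; see also Chigansky and Kutoyants \cite{ChK}. They closed by proposing the threshold Ornstein--Uhlenbeck (TOU) process as an approximation to the TAR model. Threshold diffusions were studied by Kutoyants \cite{Kut12}, Su and Chan \cite{SC} and Mazzonetto and Pigato \cite{MP}. Nonstationary threshold variables were treated recently by Brutsche, Hahn and Rohde \cite{BHR} and Chen and Stengos \cite{CS}. In these works the delay is absent, or known, or an integer which is eventually estimated without error, as in \cite{Ch93}. The last property is the usual reason for treating an estimated delay as known. It is doubtful for a persistent series, whose neighbouring lags are almost equal, and it is not available in continuous time.

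A separate literature deals with delays in linear stochastic equations. K\"uchler and Kutoyants \cite{KK} obtained the rate $T$ and a Brownian limit. Gushchin and K\"uchler \cite{GK} obtained rates between $\sqrt T$ and $T$, with fractional Brownian limits of Hurst index at least $1/2$.

The first aim of this paper is the joint theory of the two switching parameters. We show that a threshold makes the delay estimable at the rate $T^2$. The limit log-likelihood ratio is driven by the stationary solution of the stochastic heat equation, in which the threshold plays the role of space and the delay plays the role of time. We are not aware of an earlier estimation problem with this limit. A single proof covers the continuous-time model and persistent TAR series, with one-sided or two-sided thresholds and unknown coefficients.

The second aim is to decide when the delay may be treated as known. For autoregressive roots $1-\varrho_i n^{-\beta}$, $0<\beta<1$, it can be recovered exactly if and only if $\beta<2/3$. At $\beta=2/3$ no estimator of the threshold attains the known-delay risk, even if there are only two candidate delays. The same is true for $\beta>2/3$ and in continuous time when the delay ranges over a fixed interval on the diffusion time scale. For a delay inside such an interval we identify the correct bounds. The Bayesian estimators attain them, and posterior intervals have the right asymptotic coverage.

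We follow the scheme of \cite{IH81,CK}. The central computation belongs to the family of approximations of local time by crossings, see Aza\"{\i}s \cite{Az} and Jacod \cite{Ja}. The limit field is known in probability from the current fluctuations of independent particles, see Harris \cite{Ha} and Kumar \cite{Ku}.

Section 2 contains the model and the limit theorems. Minimax bounds and confidence intervals are obtained in Section 3. Section 4 extends the results to cusp-type switching, and Section 5 contains some remarks.

\section{Main result}

Let $h(x)=x$ (one-sided threshold) or $h(x)=|x|$ (the two-sided threshold of \cite{CK}). The discrete-time model is
\begin{equation}\label{tar}
Y_{j+1}=(m_1+\rho_1Y_j)\1_{\{h(Y_{j-d})<y\}}+(m_2+\rho_2Y_j)\1_{\{h(Y_{j-d})\ge y\}}+\sigma\varepsilon_{j+1},
\end{equation}
$j=0,\dots,n-1$, with i.i.d.\ ${\cal N}(0,1)$ variables $\varepsilon_j$ and an integer delay $d\ge0$. Persistence is described by a small number $\Delta>0$:
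$$
\rho_i=1-\varrho_i\Delta,\qquad m_i=\mu_i\sqrt\Delta,\qquad y=\vartheta/\sqrt\Delta .
$$
This keeps the threshold and the means of the regimes on the scale of the standard deviation of $Y_j$. Put $T=n\Delta$, $\tau=d\Delta$ and $X_{j\Delta}=\sqrt\Delta\,Y_j$.

Let $\GG_\Delta=\Delta{\mathbb Z}$ for $\Delta>0$ and $\GG_0=\RR$. Let $\ft$ be the largest point of $\GG_\Delta$ not exceeding $t$. Then \eqref{tar} is the restriction to $\GG_\Delta$ of the solution of
\begin{equation}\label{sde}
\dd X_t=S_\theta(t)\,\dd t+\sigma\,\dd W_t,\qquad
S_\theta(t)=\mu_1-\varrho_1X_\ft+\delta_\alpha(X_\ft)\1_{\{h(X_{\ft-\tau})\ge\vartheta\}}.
\end{equation}
Here $\alpha=(\mu_1,\varrho_1,\mu_2,\varrho_2)$, $\theta=(\vartheta,\tau,\alpha)$ and $\delta_\alpha(x)=\mu_2-\mu_1-(\varrho_2-\varrho_1)x$. For $\Delta=0$ equation \eqref{sde} is the TOU process with a delay. We treat all $\Delta\ge0$ together.

The parameter set is $\Theta_T=[\vartheta_-,\vartheta_+]\times{\cal T}_T\times{\cal A}$, with $\vartheta_->0$ in the two-sided case. The set ${\cal A}$ is a compact box on which $\varrho_1,\varrho_2>0$; known coefficients may be left out of $\alpha$. The set ${\cal T}_T$ is the intersection of $\GG_\Delta$ with a closed subinterval of a fixed interval $[0,\bar\tau]$. The subinterval may depend on $T$, so the usual choice $d\in\{0,\dots,d_{\max}\}$ is included. The constant $\sigma>0$ is known.

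We observe the stationary solution (Lemma \ref{L1}) on $\GG_\Delta\cap[-\bar\tau,T]$. The true value $\theta_T\in\Theta_T$ may depend on $T$, which makes the results locally uniform. Throughout the paper we assume:

\medskip\noindent
{\bf (A)} {\it $T\to\infty$, $\Delta=\Delta_T\to0$ (possibly $\Delta\equiv0$) and $\theta_T\to\theta_0$, where $(\vartheta_0,\alpha_0)$ is interior to $[\vartheta_-,\vartheta_+]\times{\cal A}$ and $\delta_{\alpha_0}(\vartheta_0)\ne0$.}
\medskip

The likelihood given the initial segment is
$$
L(\theta)=\exp\Bigl\{\frac1{\sigma^2}\int_0^TS_\theta(t)\,\dd X_t-\frac1{2\sigma^2}\int_0^TS_\theta(t)^2\,\dd t\Bigr\}.
$$
For $\Delta>0$ it is proportional to the Gaussian likelihood of \eqref{tar}. For $\Delta=0$ we take its version continuous in $\theta$. The maximum likelihood estimator (MLE) $\hat\theta_T$ is any measurable maximizer. The Bayesian estimator $\tilde\theta_T$ is the posterior mean. The prior density is proportional to a fixed continuous positive function on $[\vartheta_-,\vartheta_+]\times[0,\bar\tau]\times{\cal A}$, with counting measure used for $\tau$ when $\Delta>0$.

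Let $\Pb_T$ be the true law, and let $\Pb_0$ be the stationary law for $\theta_0$ and $\Delta=0$. Under $\Pb_0$ define the local time $\Lambda$ by
$$
\Lambda_b-\Lambda_a=\lim_{\omega\downarrow0}\frac1\omega\int_a^b\1_{\{\vartheta_0\le h(X_t)<\vartheta_0+\omega\}}\dd t,
$$
and put
$$
\gamma=\frac1{\sigma^2}\Ex_0\int_0^1\delta_{\alpha_0}(X_{t+\tau_0})^2\,\dd\Lambda_t,\qquad
I=\frac1{\sigma^2}\Ex_0\,\nabla_\alpha S_{\theta_0}(0)\nabla_\alpha S_{\theta_0}(0)^\top .
$$
We shall see that $0<\gamma<\infty$ and that $I$ is positive definite. With $\varphi_T=(\gamma T)^{-1}$, the local coordinates of $\theta$ are
\begin{equation}\label{loc}
u=\frac{\vartheta-\vartheta_T}{\varphi_T},\qquad v=\frac{\sigma^2(\tau-\tau_T)}{\varphi_T^2},\qquad a=\sqrt T(\alpha-\alpha_T).
\end{equation}
The coordinate $v$ ranges over a set $\VV_T=[v_T^-,v_T^+]\cap\GG_{\lambda_T}$ with endpoints $v_T^\pm$, where
$$
\lambda_T=\sigma^2\Delta/\varphi_T^2=\sigma^2\gamma^2T^2\Delta\qquad(=\sigma^2\gamma^2n^2\Delta^3\ \mbox{ if }\Delta>0).
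$$

To describe the limit, let $\xi\sim{\cal N}(0,1)$ and
\begin{equation}\label{psi}
\Psi(u,v)=\Ex\bigl|u+\sqrt{|v|}\,\xi\bigr|=\frac1\pi\int_\RR\frac{1-e^{-x^2|v|/2}\cos xu}{x^2}\,\dd x .
\end{equation}
Let $U$ be the continuous centered Gaussian field on $\RR^2$ with $U(0)=0$ and $\Ex(U(w)-U(w'))^2=\Psi(w-w')$. The spectral form in \eqref{psi} identifies $U$ as the solution, with stationary increments, of the stochastic heat equation
$$
\partial_vU=\tfrac12\partial_u^2U+\dot{\cal W},
$$
where $\dot{\cal W}$ is space-time white noise. In $u$ it is a two-sided Wiener process. In $v$ it is a multiple of fractional Brownian motion of index $1/4$. Put
$$
Z(u,v)=\exp\{U(u,v)-\tfrac12\Psi(u,v)\}.
$$
The scaling $\Psi(cu,c^2v)=c\Psi(u,v)$ and the Borel--Cantelli lemma give $U=o(\Psi)$ at infinity, almost surely.

For $\VV=[v^-,v^+]\cap\GG_\lambda$, let $(\hat u,\hat v)$ be the maximizer of $Z$ on $\RR\times\VV$. It is unique by Kim and Pollard \cite[Lemma 2.6]{KP}. Let $\nu$ be Haar measure on $\RR\times\GG_\lambda$, restricted to $\RR\times\VV$. Let $\Pi$ be the probability measure proportional to $Z\,\dd\nu$, and let $(\tilde u,\tilde v)$ be its mean. Finally, let $\eta\sim{\cal N}(0,I)$ be independent of $U$.

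\begin{theorem}\label{T1}
Suppose that $\lambda_T\to\lambda\in[0,\infty)$ and $v_T^\pm\to v^\pm$, where $-\infty\le v^-<v^+\le\infty$. Then
\begin{align*}
\bigl(\gamma T(\hat\vartheta_T-\vartheta_T),\ (\sigma\gamma T)^2(\hat\tau_T-\tau_T),\ \sqrt T(\hat\alpha_T-\alpha_T)\bigr)&\Longrightarrow(\hat u,\hat v,I^{-1}\eta),\\
\bigl(\gamma T(\tilde\vartheta_T-\vartheta_T),\ (\sigma\gamma T)^2(\tilde\tau_T-\tau_T),\ \sqrt T(\tilde\alpha_T-\alpha_T)\bigr)&\Longrightarrow(\tilde u,\tilde v,I^{-1}\eta),
\end{align*}
and the moments of all orders converge.
\end{theorem}

In continuous time, with an interior delay, $\VV=\RR$. The limit laws for the threshold and the delay are then the same for all values of the parameters. The next theorem gives the boundary for exact recovery of an integer delay; $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{T2}
Let $\Delta>0$. If $\lambda_T\to\infty$, then $\Pb_T\{\hat\tau_T=\tau_T\}\to1$. If $\lambda_T\to\lambda<\infty$, then for any rule that chooses between $\tau_T$ and an adjacent admissible delay, the larger of the two error probabilities has lower limit at least
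$$
\Phi\bigl(-\tfrac12\Psi(0,\lambda)^{1/2}\bigr)>0,
$$
even if $\vartheta$ and $\alpha$ are known.
\end{theorem}

\noindent{\bf Proof of Theorems \ref{T1} and \ref{T2}.} We write $\|\cdot\|_k$ for the norm of $L^k(\Pb_T)$. Estimates hold for every $k\ge2$ and all large $T$, with positive constants $c,C,C_k$ independent of $T$. Put
$$
M(\theta)=\frac1\sigma\int_0^T(S_\theta-S_{\theta_T})\,\dd W_t,\qquad
V(\theta,\theta')=\frac1{\sigma^2}\int_0^T(S_\theta-S_{\theta'})^2\,\dd t
$$
and $N(\theta)=V(\theta,\theta_T)^{1/2}$. Then $Z_T=L(\cdot)/L(\theta_T)=\exp\{M-N^2/2\}$. Let
$$
r(\theta,\theta')=|\vartheta-\vartheta'|+|\tau-\tau'|^{1/2}+|\alpha-\alpha'|^2,\qquad
R_T=\max\{1,(T\sqrt\Delta)^{1/2}\}.
$$
The function $D=\sqrt{Tr}$ is a metric, and balls refer to this metric. A ball of radius $R$ can be covered by $C(R/x)^{10}$ balls of radius $x\le R$. The lemmas below establish three properties.

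\begin{enumerate}
\item[(P1)] If $\lambda_T$ is bounded, then along convergent sequences of local coordinates the finite-dimensional distributions of $Z_T$ converge to those of
\begin{equation}\label{lim}
Z(u,v)\exp\{a^\top\eta-\tfrac12a^\top Ia\}.
\end{equation}
\item[(P2)] There is a random variable ${\cal E}$ with $\|{\cal E}\|_k\le C_k\Delta^{1/8}$ such that, for every ball $B$ of radius $x$,
$$
\osc_BM\le O_B+R_T^2{\cal E},\qquad \osc_BN\le O_B+R_T{\cal E},
$$
where $O_B$ is a random variable with $\|O_B\|_k\le C_kx$.
\item[(P3)] For all $R\ge R_T$,
$$
\Pb_T\bigl\{\exists\theta:\ D(\theta,\theta_T)\ge R,\ Z_T(\theta)>e^{-cD(\theta,\theta_T)^2}\bigr\}
\le C_k\Bigl(\frac{1+\Delta^{1/8}R_T}R\Bigr)^k .
$$
\end{enumerate}

We first deduce the theorems. In Theorem \ref{T1} the numbers $R_T$ are bounded. Cover a ball of fixed radius about $\theta_T$ by $Cx^{-10}$ balls of radius $x$, and apply (P2) to the doubled balls. The largest oscillation of $M$ and $N$ on them has norm at most $C_kx^{1-10/k}+o(1)$. Hence $Z_T$ is asymptotically equicontinuous in the local coordinates. By (P1) it converges weakly to \eqref{lim}, uniformly on compact sets; here a point of $\VV$ is represented by a nearest point of $\VV_T$.

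Since $Z_T(\theta_T)=1$, (P3) gives $\Pb_T\{D(\hat\theta_T,\theta_T)\ge R\}\le C_kR^{-k}$. The argmax theorem \cite[Theorem 3.2.2]{VW} and uniform integrability prove the assertions on the MLE.

For the Bayesian estimator, let $\nu_T$ be the product of Lebesgue measure in $(u,a)$ and $\lambda_T$ times counting measure on $\VV_T$ (Lebesgue measure if $\Delta=0$). These measures converge vaguely to a multiple of $\nu\times\dd a$. They give mass at least $c$ to the unit ball about $\theta_T$. By (P2), the supremum of $|\ln Z_T|$ on this ball has bounded moments. Together with (P3) this shows that, outside an event of probability $C_kR^{-k}$,
$$
\int Z_T\,\dd\nu_T\ge ce^{-R},\qquad
\int_{D(\cdot,\theta_T)\ge R}(1+|u|+|v|+|a|)Z_T\,\dd\nu_T\le Ce^{-cR^2}.
$$
So the posterior integrals may be truncated to a large compact set. There they converge, because the prior density is asymptotically constant. The same inequalities bound the local coordinates of $\tilde\theta_T$ by $CR^4$, which gives uniform integrability of all powers. This proves Theorem \ref{T1}.

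If $\lambda_T\to\infty$, then $R_T\to\infty$, and every $\theta$ with $\tau\ne\tau_T$ has $D(\theta,\theta_T)\ge R_T$. Property (P3) with $R=R_T$ gives $\Pb_T\{\hat\tau_T\ne\tau_T\}\to0$.

If $\lambda_T\to\lambda<\infty$, then by (P1) the log-likelihood ratio of two adjacent delays converges to ${\cal N}(-\Psi(0,\lambda)/2,\Psi(0,\lambda))$. The total variation distance between the two initial laws tends to zero by Lemma \ref{L1}. The Neyman--Pearson lemma gives the stated bound. \hfill$\Box$

\medskip
It remains to prove (P1)--(P3). Let $\ell$ be the smallest point of $\GG_\Delta\cap[1,\infty)$, so that $\ell\to1$, and let ${\cal F}_t=\sigma(X_s,\,s\le t)$.

\begin{lemma}\label{L1}
For all small $\Delta\ge0$ and all admissible $\theta$, equation \eqref{sde} has a solution on $\RR$, unique in law, which is invariant under the shifts from $\GG_\Delta$. Uniformly in $(\theta,\Delta)$, we have $\Ex e^{cX_t^2}\le C$, and the strong mixing coefficient at lag $t$ is at most $Ce^{-ct}$. Under {\rm (A)}, $\Pb_T\to\Pb_0$ in total variation on every bounded time interval.
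\end{lemma}

\noindent{\bf Proof.} The drift has linear growth. Girsanov's theorem therefore gives a unique weak solution for each continuous history on $[-\bar\tau,0]$.

Write the drift as $\mu_t-\varrho_tX_\ft$, where $\mu_t$ is bounded and $0<\varrho_*\le\varrho_t\le\varrho^*$. Let $\Delta\le\min(1,1/\varrho^*)$. The Gaussian process defined by $\dd G_t=-\varrho_*G_\ft\dd t+\sigma\dd W_t$, $G_0=0$, has bounded variance. The difference $X-G$ has derivative $-\varrho_t(X-G)_\ft+\mu_t+(\varrho_*-\varrho_t)G_\ft$. Therefore
\begin{equation}\label{lyap}
|X_t|\le e^{-\varrho_*t}|X_0|+\Xi_t,\qquad
\Xi_t=|G_t|+C\int_0^te^{-\varrho_*(t-s)}(1+|G_{\lfloor s\rfloor}|)\,\dd s .
\end{equation}
By Jensen's inequality, $\Ex e^{c\Xi_t^2}\le C$.

Fix an integer $m\ge\bar\tau+1$. The segments of length $\bar\tau$ ending at the times $jm\ell$ form a Markov chain; call its kernel $P$. Let $f$ be the absolute value of the endpoint of a segment. By \eqref{lyap}, $Pf\le e^{-\varrho_*}f+C$.

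Let ${\sf x}$ be a history with endpoint $x$, $|x|\le R$. The law of $x(1-t)^++\sigma W_t$ on $[0,m\ell]$ has relative entropy at most $C_R$ with respect to the law of the solution. Its last segment has a law $Q$ that does not depend on ${\sf x}$. Thus the density $p_{\sf x}$ of $P({\sf x},\cdot)$ with respect to $Q$ satisfies $\int\ln^+(1/p_{\sf x})\,\dd Q\le C_R+1$. For $c_R=e^{-4(C_R+1)}$ we get $Q\{p_{\sf x}<c_R\}\le1/4$. Hence any two transition laws from the set $\{f\le R\}$ have common mass at least $c_R/2$.

These are the two hypotheses of Harris' theorem in the form given in \cite{HMS}; see also \cite{HM}. It yields a unique invariant law, from which $P^j({\sf x},\cdot)$ differs in total variation by at most $Ce^{-cj}(1+f({\sf x}))$. The constants depend only on those in the hypotheses. For $\Delta=0$, uniqueness implies invariance under all shifts. The exponential moment follows from \eqref{lyap} and Fatou's lemma, and the mixing bound follows from the Markov property.

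Finally, start the equations for $(\theta_T,\Delta)$ and $(\theta_0,0)$ from a constant history $x_0$ with $h(x_0)\ne\vartheta_0$. On a fixed interval the drifts converge in $L^2(\dd t)$ for almost every Brownian path. The Girsanov densities then converge in probability, and in $L^1$ by Scheff\'e's lemma. On a window of fixed length placed at a large time $t\in\GG_\Delta$, both laws are within $Ce^{-ct}$ of their stationary versions. The last assertion follows from the triangle inequality. \hfill$\Box$

\medskip
Put $A(\theta,\theta')=\sigma^{-2}\int_0^\ell(S_\theta-S_{\theta'})^2\dd t$.

\begin{lemma}\label{L2}
For $\theta,\theta'\in\Theta_T$ and $r=r(\theta,\theta')$,
$$
\|A(\theta,\theta')\|_k\le C_k(r+\Delta),\qquad
\Bigl\|V(\theta,\theta')-\frac T\ell\,\Ex_TA(\theta,\theta')\Bigr\|_k\le C_k\sqrt T\,(r+\Delta).
$$
\end{lemma}

\noindent{\bf Proof.} We may assume that $s=\tau-\tau'\ge0$. For $-\bar\tau\le t\le2$ let
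$$
J_t=\bigl(\1_{\{h(X_\ft)\ge\vartheta\}}-\1_{\{h(X_{\ft+s})\ge\vartheta'\}}\bigr)^2 .
$$
Then
\begin{equation}\label{dec}
S_\theta(t)-S_{\theta'}(t)=(\alpha-\alpha')^\top\nabla_\alpha S_\theta(t)\pm\delta_{\alpha'}(X_\ft)\,J_{t-\tau}^{1/2}.
\end{equation}
The supremum of $|X_t|$ on a bounded interval has bounded moments. For the first inequality it is therefore enough to estimate $\int_{-\bar\tau}^2J_t\,\dd t$.

Let $\Qb$ coincide with $\Pb_T$ up to the time $t_*=-\bar\tau-2$, and let $X$ have no drift after $t_*$ under $\Qb$. If $J_t=1$, then
$$
|h(X_\ft)-\vartheta|\le|\vartheta-\vartheta'|+|X_{\ft+s}-X_\ft|.
$$
Under $\Qb$ the last increment is independent of ${\cal F}_\ft$. Bounding the Gaussian density of $X_\ft$ by its maximum, we obtain
\begin{equation}\label{cond}
\Ex_\Qb(J_t\mid{\cal F}_{t'})\le\frac{Cr}{\sqrt{\ft-t'}},\qquad t_*\le t'<\ft .
\end{equation}
Now fix $t_1$. Use $J_t\le1$ for $t\le t_1+s+\Delta$, and \eqref{cond} for larger $t$. Since $s\le Cr$,
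$$
\Ex_\Qb\Bigl(\int_{t_1}^2J_t\,\dd t\Bigm|{\cal F}_{t_1+s}\Bigr)\le s+\Delta+Cr\le C(r+\Delta).
$$
The variables $J_t$, $t\le t_1$, are ${\cal F}_{t_1+s}$-measurable. Ordering the times and conditioning successively gives, for integer $k$,
$$
\Ex_\Qb\Bigl(\int_{-\bar\tau}^2J_t\,\dd t\Bigr)^k\le k!\,C^k(r+\Delta)^k .
$$

On ${\cal F}_{\bar\tau+2}$, Girsanov's formula and the Cauchy--Schwarz inequality give
$$
\Ex_\Qb\Bigl(\frac{\dd\Pb_T}{\dd\Qb}\Bigr)^{1+q}\le
\Bigl(\Ex_T\exp\Bigl\{\frac{2q^2+q}{\sigma^2}\int_{t_*}^{\bar\tau+2}S_{\theta_T}^2\dd t\Bigr\}\Bigr)^{1/2}.
$$
For small $q>0$ this is bounded, by Lemma \ref{L1} and Jensen's inequality. H\"older's inequality transfers the moment bounds to $\Pb_T$, and the first assertion follows.

Up to one incomplete block, $V$ is the sum of $[T/\ell]$ shifts $A_j$ of $A$. They form a stationary, geometrically mixing sequence. Rosenthal's inequality for such sequences \cite[p.~26]{Do} bounds $\|\sum_j(A_j-\Ex_TA_j)\|_k$ by $C_k\sqrt T\|A\|_{k+1}$. This gives the second assertion. \hfill$\Box$

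\medskip
The next lemma is the source of the function $\Psi$.

\begin{lemma}\label{L3}
Let $\omega=\omega_T\to0$ and $\Delta=O(\omega^2)$. Let $\theta,\theta'\in\Theta_T$ tend to $\theta_0$ in such a way that
$$
\frac{\vartheta-\vartheta'}\omega\to u,\qquad\frac{\sigma^2(\tau-\tau')}{\omega^2}\to v,\qquad\frac{\alpha-\alpha'}{\sqrt\omega}\to a .
$$
Then
\begin{equation}\label{mean}
\omega^{-1}\Ex_TA(\theta,\theta')\longrightarrow\gamma\Psi(u,v)+a^\top Ia .
\end{equation}
Moreover, $0<\gamma<\infty$, $I$ is positive definite, and for large $T$
\begin{equation}\label{low}
\Ex_TA(\theta,\theta_T)\ge c\,r(\theta,\theta_T)\quad\mbox{for all $\theta\in\Theta_T$ with }r(\theta,\theta_T)\ge\sqrt\Delta .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Keep the notation of the previous proof. First let $X$ be a Brownian motion with variance $\sigma^2$, started from a fixed point at time $t_*$. Put $K_t=\1_{\{\vartheta_0\le h(X_t)<\vartheta_0+\omega\}}$ and $\Psi=\Psi(u,v)$. We claim that, for each $b\in[-\bar\tau,2]$,
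\begin{equation}\label{l2}
\Ex\Bigl(\frac1\omega\int_{-\bar\tau}^b(J_t-\Psi K_t)\,\dd t\Bigr)^2\longrightarrow0 .
\end{equation}

Given a small increment $z=X_{\ft+s}-X_\ft$, the values of $X_\ft$ for which $J_t=1$ form an interval at $\vartheta$ of length $|\vartheta-\vartheta'+z|$. In the two-sided case there is a second interval, at $-\vartheta$, of length $|\vartheta-\vartheta'-z|$. The variable $z/\omega$ is centered Gaussian, with variance tending to $|v|$. So the mean of each length is $\omega(\Psi+o(1))$.

Fix $t_1\ne t_2$ and condition on the two corresponding increments, which are independent for large $T$. The conditional density of $(X_{\lfloor t_1\rfloor},X_{\lfloor t_2\rfloor})$ is bounded. As the increments tend to zero, it converges locally uniformly to the density of $(X_{t_1},X_{t_2})$. Let $p$ be the density of $(h(X_{t_1}),h(X_{t_2}))$ at $(\vartheta_0,\vartheta_0)$. We obtain
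$$
\omega^{-2}\Ex J_{t_1}J_{t_2}\to\Psi^2p,\qquad
\omega^{-2}\Ex J_{t_1}K_{t_2}\to\Psi p,\qquad
\omega^{-2}\Ex K_{t_1}K_{t_2}\to p .
$$
If $|t_1-t_2|>2(s+\Delta)$, all three expressions are at most $C|t_1-t_2|^{-1/2}$, by \eqref{cond} and its analogue for $K$. The remaining strip has area $O(\omega^2)$. On it the expressions are $O(\omega^{-1})$, since $\Ex J_t+\Ex K_t\le C\omega$. Expanding the square and using dominated convergence proves \eqref{l2}.

Thus $\omega^{-1}\int_{-\bar\tau}^bJ_t\,\dd t\to\Psi\,(\Lambda_b-\Lambda_{-\bar\tau})$ in probability. The convergence is uniform in $b$, because the functions are monotone and the limit is continuous. By absolute continuity it also holds under $\Pb_0$.

Now square \eqref{dec} and integrate. The weights $\delta_{\alpha'}(X_{\ft+\tau})^2$ converge uniformly in $t$, so they can be integrated path by path against the measures $\omega^{-1}J_t\,\dd t$. The cross term is $O_P(\omega^{3/2})$. Hence, in $\Pb_0$-probability,
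$$
\frac{\sigma^2A(\theta,\theta')}\omega\longrightarrow
\Psi\int_{-\tau_0}^{1-\tau_0}\delta_{\alpha_0}(X_{t+\tau_0})^2\dd\Lambda_t+\int_0^1\bigl(a^\top\nabla_\alpha S_{\theta_0}(t)\bigr)^2\dd t .
$$
By Lemma \ref{L1} the left side has the same limit law under $\Pb_T$. By Lemma \ref{L2} it is uniformly integrable. This proves \eqref{mean}, and also that $\gamma<\infty$.

On bounded intervals $\Pb_0$ is equivalent to a Brownian law. With positive probability, the path stays close to $\vartheta_0$ on $[0,1+\bar\tau]$ and has $\Lambda_1>\Lambda_0$. As $\delta_{\alpha_0}(\vartheta_0)\ne0$, we get $\gamma>0$. The values of $X$ at distinct times have a positive joint density, and so $I$ is positive definite.

The same positivity shows that $S_\theta(0)=S_{\theta_0}(0)$ $\Pb_0$-a.s.\ implies $\theta=\theta_0$ (here $\Delta=0$). Indeed, if $\tau_0>0$ and $\tau\ne\tau_0$, only the second drift depends on $X_{-\tau_0}$. If $\tau_0=0<\tau$, the first drift is affine in $X_0$ for fixed $X_{-\tau}$, while the second has a jump. Thus $\tau=\tau_0$. The position of the jump gives $\vartheta=\vartheta_0$, and then $\alpha=\alpha_0$.

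Suppose that \eqref{low} fails. Then along a subsequence $\Ex_TA(\theta,\theta_T)/r(\theta,\theta_T)\to0$ and $\theta\to\theta_*$. If $\theta_*\ne\theta_0$, Lemmas \ref{L1} and \ref{L2} show that the numerator tends to $\sigma^{-2}\Ex_0(S_{\theta_*}(0)-S_{\theta_0}(0))^2>0$. If $\theta_*=\theta_0$, apply \eqref{mean} with $\omega=r(\theta,\theta_T)$ along a further subsequence. Then $(u,v,a)\ne0$ and the limit is positive. Both cases are contradictory. \hfill$\Box$

\medskip
Property (P1) now follows. Let the local coordinates of $\theta$ and $\theta'$ converge. Lemma \ref{L2} and Lemma \ref{L3} with $\omega=\varphi_T$ give, in probability,
$$
V(\theta,\theta')\longrightarrow\Psi(u-u',v-v')+(a-a')^\top I(a-a').
$$
By polarization, the mutual quadratic variations of the integrals $M(\theta)$ converge to the covariances of $U(u,v)+a^\top\eta$. The central limit theorem for stochastic integrals \cite[Chapter 1]{Kut04} gives \eqref{lim}.

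\begin{lemma}\label{L4}
Property {\rm (P2)} holds.
\end{lemma}

\noindent{\bf Proof.} We have $|N(\theta)-N(\theta')|\le V(\theta,\theta')^{1/2}$. By Lemma \ref{L2} and the Burkholder inequality,
\begin{equation}\label{inc}
\|M(\theta)-M(\theta')\|_k+\|N(\theta)-N(\theta')\|_k\le C_k\bigl(D(\theta,\theta')+\sqrt{T\Delta}\bigr).
\end{equation}
Let $B^\circ$ be a maximal $\sqrt{T\Delta}$-separated subset of $B$; for $\Delta=0$ let $B^\circ=B$. On $B^\circ$ the increments have norm at most $C_kD$. Let $O_B$ be the sum of the oscillations of $M$ and $N$ on $B^\circ$. For $k>10$ the chaining inequality \cite[Corollary 2.2.5]{VW} gives
$$
\|O_B\|_k\le C_k\int_0^{2x}(x/z)^{10/k}\dd z\le C_kx .
$$
For $\Delta=0$ this completes the proof, with ${\cal E}=0$; continuous versions exist by \eqref{inc} and Kolmogorov's criterion.

For $\Delta>0$ the inequalities of (P2) hold with
$$
{\cal E}=2\sup_{r(\theta,\theta')\le\Delta}\Bigl\{\frac{|M(\theta)-M(\theta')|}{R_T^2}+\frac{|N(\theta)-N(\theta')|}{R_T}\Bigr\},
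$$
and we must bound its moments. Divide $\Theta_T$ into at most $C\Delta^{-16}$ cells. In each cell $\tau$ is fixed and every other coordinate varies by at most $\Delta^3$. Choose a point $\theta^*$ in a cell and put
$$
\chi_j=\1_{\{|h(X_{j\Delta-\tau})-\vartheta^*|\le\Delta^3\}},\qquad
b_j=(1+|X_{j\Delta}|)^2(1+|\varepsilon_{j+1}|),\qquad
\Sigma=\sum_{j<n}b_j(\Delta^3+\chi_j).
$$
For every $\theta$ in the cell,
$$
|M(\theta)-M(\theta^*)|\le C\sqrt\Delta\,\Sigma,\qquad|N(\theta)-N(\theta^*)|^2\le C\Delta\,\Sigma .
$$

Given ${\cal F}_{(j-1)\Delta-\tau}$, the mean of $\chi_j$ is at most $C\Delta^{5/2}$. Hence $\Ex_T\exp\sum\chi_j\le\exp(Cn\Delta^{5/2})$, and $\|\sum\chi_j\|_k\le C_k(1+T\Delta^{3/2})$. Also $b_j\le\Delta^{-1/8}+\Delta^3b_j^{25}$, and the $b_j$ have bounded moments. Therefore
$$
\|\Sigma\|_k\le C_k\Delta^{-1/8}(1+T\Delta^{3/2})+C_kT\Delta^2\le C_k\Delta^{-1/8}R_T^2 .
$$

If two cells contain points with $r\le\Delta$, their chosen points have $r\le C\Delta$. For them the right side of \eqref{inc} is at most $C_k\sqrt{T\Delta}\le C_k\Delta^{1/4}R_T$. So the supremum defining ${\cal E}$, restricted to one pair of cells, has norm at most $C_k\Delta^{1/4}$. Taking the maximum over the pairs costs a factor $C\Delta^{-32/k}$. The bound follows for $k\ge256$, and hence for all $k$. \hfill$\Box$

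\begin{lemma}\label{L5}
Property {\rm (P3)} holds.
\end{lemma}

\noindent{\bf Proof.} Consider the shell $R\le D(\theta,\theta_T)\le2R$ with $R\ge R_T$. It is empty unless $R\le C\sqrt T$, and on it $r\ge\sqrt\Delta$. At each of its points $T\ell^{-1}\Ex_TA\ge cR^2$, by \eqref{low}. By Lemma \ref{L2}, $N^2$ differs from this value by at most $C_kR^2/\sqrt T\le C_kR$ in $L^k$. Thus $\Pb_T\{N(\theta)<3c_1R\}\le C_kR^{-k}$ for some $c_1\in(0,1)$.

Cover the shell by $CR^5$ balls of radius $\sqrt R$ with centers in it. Since $k$ is arbitrary, the following statements hold together outside an event of probability $C_kR^{-k}$:
\begin{itemize}
\item $N\ge3c_1R$ at all the centers;
\item $O_B\le c_1R$ for all these balls;
\item $O_B\le c_1^2R^2/8$ for the ball of radius $2R$ about $\theta_T$.
\end{itemize}
Suppose also that ${\cal E}\le c_1^2R/(8R_T)$. Then (P2) gives $N\ge c_1R$ and $M\le c_1^2R^2/4$ on the whole shell. Hence $\ln Z_T\le-c_1^2R^2/4$ there.

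Apply this with $R,2R,4R,\dots$ and add the probabilities. The condition on ${\cal E}$ for the first shell implies it for the others. It fails with probability at most $C_k(\Delta^{1/8}R_T/R)^k$. \hfill$\Box$

\section{Efficiency and confidence intervals}

The local minimax risk for the threshold is
$$
{\cal R}_\vartheta=\lim_{m\to\infty}\liminf_{T\to\infty}\ \inf_{\bar\vartheta_T}\ \sup_{|u|,|v|,|a|\le m}\varphi_T^{-2}\,\Ex_\theta(\bar\vartheta_T-\vartheta)^2 .
$$
The infimum is over all estimators, and $\theta\in\Theta_T$ has the local coordinates \eqref{loc}. Define ${\cal R}_\tau$ in the same way, with the loss $\sigma^4\varphi_T^{-4}(\bar\tau_T-\tau)^2$.

When the delay is known, the limit likelihood ratio is $Z(\cdot,0)$, as in \cite{Kut12}. The corresponding risk is the second moment of $\int uZ(u,0)\dd u/\int Z(u,0)\dd u$. Rubin and Song \cite{RS} showed that it equals $16\zeta(3)$.

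\begin{theorem}\label{T3}
Assume the conditions of Theorem \ref{T1}.
\begin{enumerate}
\item[\rm(i)] ${\cal R}_\vartheta>16\zeta(3)$.
\item[\rm(ii)] If $\VV=\GG_\lambda$, then ${\cal R}_\vartheta=\Ex\tilde u^2$ and ${\cal R}_\tau=\Ex\tilde v^2>0$. The Bayesian estimator attains both bounds.
\item[\rm(iii)] If $\VV=\GG_\lambda$, the posterior probability of $\{\vartheta\le\vartheta_T\}$ converges in law to the uniform distribution on $[0,1]$. If $\VV=\RR$, so does that of $\{\tau\le\tau_T\}$. Thus intervals between posterior quantiles have their nominal asymptotic coverage.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} We use a change of measure familiar from the study of Pickands constants, see Dieker and Yakir \cite{DY}. Under $Z(w)\,\dd\Pb$ the field $U$ acquires the mean $\frac12[\Psi(\cdot)+\Psi(w)-\Psi(\cdot-w)]$, and its increments are stationary. So, for every functional $F\ge0$ with $F(cZ)=F(Z)$ for $c>0$,
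\begin{equation}\label{shift}
\Ex\,Z(w)F(Z)=\Ex\,F(Z(\cdot-w)),\qquad w\in\RR^2 .
\end{equation}
Suppose that $\VV$ is a group. Apply \eqref{shift} to $F(Z(w+\cdot))Z(0)/\int Z\dd\nu$ and integrate over $w$. This gives
\begin{equation}\label{mt}
\Ex\int F(Z(w+\cdot))\,\Pi(\dd w)=\int\Ex\,F(Z)\frac{Z(-w)}{\int Z\dd\nu}\,\nu(\dd w)=\Ex F(Z).
\end{equation}
With $F=\tilde u^2$ we get $\Ex\tilde u^2=\Ex\Var_\Pi(u)$. Similarly $\Ex\tilde v^2=\Ex\Var_\Pi(v)>0$.

Now take for $F$ a function of $\Pi\{u\le0\}$. On the left of \eqref{mt}, the continuous distribution function of $u$ under $\Pi$ is evaluated at a point drawn from $\Pi$. Hence $\Pi\{u\le0\}$ is uniform. The same argument applies to $v$ if $\VV=\RR$. The posterior probabilities converge by the proof of Theorem \ref{T1}, and (iii) follows.

For the lower bounds put $a=0$. Let $\pi$ be a finite measure with compact support in $\RR\times\VV$ and total mass $|\pi|$. Let $s(\pi)$ be the variance of $u$ under the probability measure proportional to $Z\,\dd\pi$. By Lemma \ref{L1}, the law of the data at the local parameter $w$ differs from $Z_T(w)\,\dd\Pb_T$ by $o(1)$ in total variation, uniformly on the support. Estimators may be truncated, so that the loss is bounded. The maximal risk of any estimator is then at least
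$$
|\pi|^{-1}\Ex_T\min_b\int(u-b)^2Z_T\,\dd\pi-o(1).
$$
By weak convergence, Fatou's lemma and \eqref{shift}, its lower limit is at least
\begin{equation}\label{bayes}
\frac1{|\pi|}\Ex\Bigl[s(\pi)\int Z\,\dd\pi\Bigr]=\frac1{|\pi|}\int\Ex\,s\bigl(\pi(\cdot+w)\bigr)\,\pi(\dd w).
\end{equation}

In case (ii), let $\pi$ be the restriction of $\nu$ to $[-m,m]^2$. For a proportion of the points $w$ tending to one, the translated square contains $[-\sqrt m,\sqrt m]^2$. Uniformly over these $w$, $s(\pi(\cdot+w))\to\Var_\Pi(u)$ almost surely. Fatou's lemma gives ${\cal R}_\vartheta\ge\Ex\Var_\Pi(u)=\Ex\tilde u^2$. The delay is treated in the same way. Theorem \ref{T1} applies, with the same limit, to every sequence of true values with bounded local coordinates. So the maximal risks of the Bayesian estimator converge to these bounds, and (ii) is proved.

For (i), fix $v\in\VV\setminus\{0\}$. Let $\pi=\pi_0+\pi_v$, where $\pi_0$ and $\pi_v$ are Lebesgue measures on $[-m,m]\times\{0\}$ and $[-m,m]\times\{v\}$. Let $p_0,p_v$ be the posterior probabilities of the two segments, and let $b_0,b_v$ be the conditional means of $u$ on them. Then
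$$
s(\pi)\int Z\dd\pi\ \ge\ s(\pi_0)\int Z\dd\pi_0+s(\pi_v)\int Z\dd\pi_v+p_0p_v(b_v-b_0)^2\int Z\dd\pi_0 .
$$
Divide by $|\pi|=4m$, and apply \eqref{shift} and Fatou's lemma to each term as above. For the first two terms use \eqref{mt} with $\VV=\{0\}$. We obtain
$$
{\cal R}_\vartheta\ge16\zeta(3)+\tfrac12\Ex\,p_0p_v(b_v-b_0)^2,
$$
where $p_0,p_v,b_0,b_v$ are now computed on the whole lines.

It remains to exclude that $b_v=b_0$ almost surely. Fix $u_0$, and consider the Gaussian variable
$$
U(u_0,v)-\int U(u_0+\sqrt{|v|}\,x,0)\,\dd\Phi(x).
$$
By \eqref{psi}, its covariance with $U(u,0)$ is zero. Its covariance with $U(u,v)$ is
$$
f(u)=\tfrac12\bigl[\Psi(u-u_0,2v)-\Psi(u-u_0,0)\bigr].
$$
The function $f(u_0+\cdot)$ is the Fourier transform of a positive integrable function. So $f$ vanishes at infinity and has its unique maximum at $u_0$.

By the Cameron--Martin theorem, adding $jf$ to $U(\cdot,v)$ while keeping $U(\cdot,0)$ unchanged preserves null sets. This operation does not change $b_0$, and it sends $b_v$ to $u_0$ as $j\to\infty$. If $b_v=b_0$ almost surely, it follows that $b_0=u_0$ almost surely. This cannot hold for two different values of $u_0$. \hfill$\Box$

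\section{Cusp-type threshold}

The rate for the delay is the square of the rate for the threshold also when the switching is continuous but not smooth. Replace the indicator in \eqref{sde} by $g(h(X_{\ft-\tau})-\vartheta)$, where
$$
g(x)=\min(x_+,1)^\kappa,\qquad0<\kappa<1/2 .
$$
For diffusions without delay, singularities of this kind were studied by Dachian and Kutoyants \cite{DK}. Put $H=\kappa+1/2$ and $c_\kappa=\int((x+1)_+^\kappa-x_+^\kappa)^2\dd x$. Redefine
$$
\varphi_T=(c_\kappa\gamma T)^{-1/(2H)},\qquad\lambda_T=\sigma^2\Delta/\varphi_T^2,\qquad
\Psi(u,v)=\Ex\bigl|u+\sqrt{|v|}\,\xi\bigr|^{2H}.
$$
The spectral form \eqref{psi} holds with a multiple of $|x|^{-1-2H}$ in place of $x^{-2}$. Thus $U$ now solves the heat equation with a noise that is correlated in space.

\begin{theorem}\label{T4}
Theorems \ref{T1}, \ref{T2} and \ref{T3} hold for this model, with $\varphi_T^{-1}$ in place of $\gamma T$ and with $\Ex\bigl(\int uZ(u,0)\dd u/\int Z(u,0)\dd u\bigr)^2$ in place of $16\zeta(3)$. In particular, the rates are $T^{1/(2H)}$ for the threshold and $T^{1/H}$ for the delay. An integer delay can be recovered exactly if and only if $T\Delta^H\to\infty$.
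\end{theorem}

\noindent{\bf Proof.} The substitution $x=|z|x'$ shows that the measures
\begin{equation}\label{cusp}
|z|^{-2H}\bigl(g(x+z)-g(x)\bigr)^2\dd x,\qquad z\ne0,
\end{equation}
have bounded mass and converge weakly, as $z\to0$, to the mass $c_\kappa$ at the origin. Also $\int|g(x+z)-g(x)|\dd x=|z|$. In the two-sided case, $g(|x|-\vartheta)=g(x-\vartheta)+g(-x-\vartheta)$. Take
$$
r=|\vartheta-\vartheta'|^{2H}+|\tau-\tau'|^H+|\alpha-\alpha'|^2,\qquad R_T=\max\{1,(T\Delta^H)^{1/2}\}.
$$
Then $D$ is still a metric, with covering exponent $3/H+4\le10$. Let $J_t\in[0,1]$ be the squared difference of the two values of $g$. We go through the lemmas.

Lemma \ref{L1} is unchanged. The bound on the mass of \eqref{cusp} gives \eqref{cond}, and still $s\le Cr$. So Lemma \ref{L2} holds.

In Lemma \ref{L3}, normalize $\alpha-\alpha'$ by $\omega^H$, normalize $A$ and $J_t$ by $\omega^{2H}$, and multiply $K_t$ by $c_\kappa\omega^{2H-1}$. The limits of the three products follow from the weak convergence of \eqref{cusp}. The diagonal strip contributes $O(\omega^{2-2H})$, and the normalized cross term is $O_P(\omega^{1-H})$. Both tend to zero. This gives \eqref{mean} with $c_\kappa\gamma$ in place of $\gamma$. In the identification argument, the jump is replaced by the point at which the drift is not locally Lipschitz. The choice $\omega=r^{1/(2H)}$ gives \eqref{low} for $r\ge\Delta^H$.

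In Lemma \ref{L4}, let $\chi_j\in[0,1]$ be the increment of $g$ over the interval with center $h(X_{j\Delta-\tau})-\vartheta^*$ and radius $\Delta^3$. Its conditional mean is again at most $C\Delta^{5/2}$. Now $\sqrt{T\Delta}\le\Delta^{(1-H)/2}R_T$. Taking $k$ large, we obtain (P2) with $\Delta^{(1-H)/4}$ in place of $\Delta^{1/8}$. Lemma \ref{L5} gives (P3) with the same change.

The proofs of the three theorems use only Lemma \ref{L1}, properties (P1)--(P3), and the two representations of $\Psi$. They apply as written. \hfill$\Box$

\section{Discussion}

The rate $T^2$ has a short explanation. An error $s$ in the delay moves the threshold variable by a Brownian increment of size $\sigma\sqrt s$. It therefore acts like a random error of that size in the threshold. The threshold is resolved to within $1/T$, so the delay is resolved to within $1/T^2$. Both errors misclassify observations from the same narrow band. This is why the two parameters interact in the limit, while the coefficients separate from them.

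The TOU process of \cite{CK} is the boundary case $\Delta=\tau=0$. Take ${\cal T}_T=[0,\bar\tau]$. By the proof of Theorem \ref{T1}, the log-likelihood ratio statistic for the hypothesis $\tau=0$ converges under that hypothesis to
$$
\sup_{u\in\RR,\ v\ge0}\ln Z(u,v)-\sup_{u\in\RR}\ln Z(u,0).
$$
One table of critical values thus serves for all values of the parameters. By (P3), the test is consistent whenever $T^2\tau_T\to\infty$.

Two questions are left open. We have no closed form for $\Ex\tilde u^2$ or $\Ex\tilde v^2$, so Theorem \ref{T3} does not give the numerical size of the loss caused by an unknown delay. Also, the proofs use Gaussian innovations and two mean-reverting regimes. Other innovations in \eqref{tar} would require a local limit theorem in place of Girsanov's formula.

\end{document}
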